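# A Computational Dichotomy for Mixed Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed graphical models describe binary, count and continuous variables jointly by assigning a univariate exponential family to each node. Their likelihoods are usually treated as intractable outside the Gaussian case, and they are simulated by Gibbs samplers of unknown speed. We determine which families are intractable, among all families whose sufficient statistic is bounded on at least one side. The answer is a single inequality between the variance and the mean. If every family in a pairwise model satisfies it, there is no phase transition at any interaction strength, on any graph: the Gibbs sampler has linear relaxation time, and the likelihood can be approximated in polynomial time. If a family violates it at even one parameter value, the Gibbs sampler can be exponentially slow and approximating the likelihood is NP-hard. The exponential, gamma and inverse Gaussian families are tractable. Every family for counts is hard, as is every one-sided family that permits attractive edges. For the standard hard families, including the negative binomial and compound Poisson families, we also find the exact interaction strength at which hardness begins. The positive results follow from a new covariance inequality, and they carry over to Block Directed Markov Random Fields.

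## 1 Introduction

### 1.1 Motivation

A single study may record binary mutations, read counts, waiting times and skewed concentrations. Yang, Ravikumar, Allen, Baker, Wan and Liu [23] sought joint distributions for such data that express direct dependence and with which one can compute. Their construction lets the analyst choose an exponential family for each variable. The variables form mixed Markov random fields (MRFs), which are chained into a Block Directed Markov Random Field (BDMRF).

Their analysis concerns when these distributions exist and how to estimate the graph. They set the full likelihood aside as generally intractable, fit one node-conditional distribution at a time, and simulate by Gibbs sampling. This leaves three questions.

- *Likelihood.* For which families can the normalizing constant be computed?
- *Simulation.* For which families does the Gibbs sampler converge quickly?
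- *Model fit.* For which families does a good fit of the node-conditionals imply a good fit of the joint distribution?

We show that the three questions have the same answer. Take a family whose sufficient statistic is supported on $[0,\infty)$ with lower endpoint $0$. Let $A$ be its log-partition function and $\eta_+$ the upper endpoint of its natural parameter space. The family is well behaved at every interaction strength exactly when

$$
\eta_+<\infty\qquad\text{and}\qquad(\eta_+-\eta)\,A''(\eta)\le A'(\eta)\quad\text{for all }\eta<\eta_+ . \tag{1}
$$

The gamma family satisfies (1) with equality, so we call these families *gamma-like*.

### 1.2 Background and Related Work

#### 1.2.1 Graphical Models via Exponential Families

Pairwise MRFs with exponential family conditionals are Besag's auto-models [2]. Their high-dimensional theory was developed in [25] and extended to mixed types in [4, 23]. Normalizability forces the Poisson and exponential models to be repulsive. Several modified families remove this restriction [10, 24].

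#### 1.2.2 Computational Thresholds

For antiferromagnetic binary models of bounded degree, approximate counting changes from easy to NP-hard at the tree uniqueness threshold [14, 19, 21]. Michelen and Perkins [16] adapted Weitz's recursion [21] to repulsive point processes, and proved uniqueness when the activity times the total interaction is below $e$. Spectral gap methods for such processes appear in [9]. These results use the structure of binary or Poisson variables, and give no criterion for a general family.

Our induction removes one node at a time, as Weitz's does. Our shifted condition (4) is related to the potential $\log(1+Cx)$ of [16]. Our hardness proof follows the phase-gadget method of [7, 19], with a mean-field gadget as in [8].

#### 1.2.3 Gibbs Sampling

Dobrushin's condition gives a spectral gap when interactions are weak [22]. Chen and Feng [5] obtain gaps for finite spin systems by conditioning on a bounded number of classes of nodes. We borrow that device and extend it to unbounded variables and unequal edge weights.

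For gamma conditionals, earlier work gives perfect simulation algorithms [17], geometric ergodicity on lattices [12], and convergence rates for short hierarchies [11]. The gamma MRF is also visibly log-concave in the coordinates $\log x_i$. Condition (1) is strictly weaker than such log-concavity, and involves only the first two moments of the family.

### 1.3 Summary & Organization

Section 2 develops the building blocks: a covariance inequality, a sufficient condition for tractability, and a sufficient condition for hardness. Section 3 combines them into the dichotomy, Theorem 4, which is our main result. Section 4 gives exact thresholds within the hard families, and Section 5 treats BDMRFs. Proofs are in the Appendix.

## 2 Repulsive Mixed MRFs

### 2.1 Model Specification

We identify each variable with its sufficient statistic. A *family* is then a set of laws $e^{\eta x-A(\eta)}\nu(dx)$, where $\nu$ is not a point mass and the natural parameter space has nonempty interior $(\eta_-,\eta_+)$.

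A family is *one-sided* if the support of $\nu$ is bounded above or below. Shifts and reflections of a variable preserve pairwise models. We therefore normalize every one-sided family so that $\min\operatorname{supp}\nu=0$.

A pairwise mixed MRF on $p$ nodes is

$$
P(dx)=\frac1Z\exp\Big\{-\sum_{i<j}\theta_{ij}x_ix_j\Big\}\prod_{i=1}^p\mu_i(dx_i). \tag{2}
$$

Here $\theta$ is symmetric with zero diagonal, and the *node law* $\mu_i$ is the member of the $i$th family with parameter $\eta_i$. Our sign for $\theta$ is opposite to that of [23]. The *width* of the model is $\max_i\sum_j|\theta_{ij}|$.

The model is *repulsive* if $\theta\ge0$ and each $\mu_i$ is a law on $[0,\infty)$ with a finite exponential moment. For such a law $\mu$ and $r\ge0$, let $\mu^r(dx)\propto e^{-rx}\mu(dx)$. Write $m(r)$ for its mean and $v(r)=-m'(r)$ for its variance. Given the other variables, $X_i$ has law $\mu_i^{S_i}$, where $S_i=\sum_j\theta_{ij}X_j$.

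For a set $B$ of nodes, $E_B$ and $\operatorname{Var}_B$ denote expectation and variance given the variables outside $B$. Let $\kappa(P)$ be the least constant such that

$$
\operatorname{Var}f\le\kappa(P)\sum_iE\operatorname{Var}_if\qquad\text{for all }f\in L^2(P).
$$

The random-scan Gibbs sampler has relaxation time $p\,\kappa(P)$.

The same constant governs model fit; see [13] for related links with pseudo-likelihood. Let $d(Q,P)=1-(\int\sqrt{dQ\,dP})^2$, a version of the squared Hellinger distance. For any $Q\ll P$, the choice $f=\sqrt{dQ/dP}$ gives

$$
d(Q,P)\le\kappa(P)\sum_iE_Q\,d\big(Q(\cdot\mid X_{-i}),\,P(\cdot\mid X_{-i})\big). \tag{3}
$$

We call a class of models **tractable** if both of the following hold.

- The constant $\kappa(P)$ is bounded over the class.
- In time polynomial in $p$ and $1/\varepsilon$, one can sample within total variation $\varepsilon$, and estimate $\log Z$ within $\pm\varepsilon$ with probability at least $3/4$.

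Arithmetic, elementary functions, draws from a univariate family and evaluations of its function $A$ are counted at unit cost.

We call a class **hard** if, for some $\delta>0$, both of the following hold.

- It contains arbitrarily large models with $\kappa(P)\ge e^{\delta p}$.
- Estimating $\log Z$ within $\pm\delta p$ is NP-hard, even with bounded degree and a fixed finite set of parameter values.

### 2.2 A Covariance Inequality

**Theorem 1.** *Consider a repulsive model. Suppose that numbers $w_i,b_i\ge0$ satisfy*

$$
\Big(w_i+\sum_j\theta_{ij}b_j+r\Big)v_i(r)\le b_i+m_i(r)\qquad\text{for all }i\text{ and all }r\ge0. \tag{4}
$$

*Then every $F:[0,\infty)^p\to\mathbb R$ with $|F(x)-F(x')|\le\sum_jw_j|x_j-x'_j|$ satisfies*

$$
|\operatorname{Cov}(X_i,F)|\le b_i+EX_i\qquad\text{for all }i.
$$

When $b=0$, the interactions do not appear in (4). For gamma-like nodes we may take $w_j=\eta_{+,j}-\eta_j$. A linear $F$ then gives

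$$
\sum_j(\eta_{+,j}-\eta_j)\,|\operatorname{Cov}(X_i,X_j)|\le EX_i
$$

on every graph and for all repulsive edge weights.

This is an equality for gamma nodes on a bipartite graph. Indeed, multiplying the rates on the side of $i$ by $t$, and dividing the other rates by $t$, divides $EX_i$ by $t$. Differentiating at $t=1$ gives the reverse inequality.

### 2.3 Tractability and Hardness

**Theorem 2.** *Fix $w,M,W>0$. Consider the repulsive models of width at most $W$ that satisfy (4) with all $w_i=w$ and with $b_i+m_i(0)\le M$. They form a tractable class. Sampling takes $O(p(p+\log(1/\varepsilon)))$ Gibbs updates.*

The node laws may all be different, and the degrees are unrestricted.

For the converse, let $\mu$ be a nondegenerate law with $\min\operatorname{supp}\mu=0$ and a finite exponential moment. Let $\mathcal M(\mu,W)$ be the class of repulsive models of width at most $W$ with node laws in $\{\mu^t:t\ge0\}$. Define

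$$
W_c(\mu)=\inf\Big\{\frac1{v(r)}:\ r\ge0,\ r\,v(r)>m(r)\Big\},\qquad\inf\emptyset=\infty. \tag{5}
$$

**Theorem 3.** *If $W>W_c(\mu)$, then $\mathcal M(\mu,W)$ is hard.*

The proof also produces laws $Q$ with $d(Q,P)\ge1/2$ for which the sum in (3) is exponentially small in $p$. In a hard class, nearly perfect node-wise fit therefore does not imply joint fit.

## 3 The Dichotomy

### 3.1 Normalizability & Classification

Besides one-sided families, we allow Gaussian families of fixed variance. We also allow *inert* families: those whose support is unbounded on both sides and for which $(\eta_-,\eta_+)\ne\mathbb R$. The hyperbolic secant family is an example.

**Theorem 4.** *Let $\mathcal F$ be a finite set of families, each one-sided, Gaussian or inert.*

*(a) Suppose every one-sided family in $\mathcal F$ is gamma-like. Then in every normalizable pairwise model over $\mathcal F$, inert nodes are isolated, no edge joins a Gaussian node to a gamma-like node, and the gamma-like nodes have $\theta_{ij}\ge0$ and $\eta_i\le\eta_{+,i}$.*

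*Moreover, for every $a>0$ and every $W<\infty$, the repulsive models on gamma-like nodes with $\eta_i\le\eta_{+,i}-a$ and width at most $W$ form a tractable class.*

*(b) Suppose some one-sided family in $\mathcal F$ is not gamma-like. Then there are $\eta_0<\eta_+$ and $W<\infty$ such that the repulsive models over that family, with $\eta_i\le\eta_0$ and width at most $W$, form a hard class.*

In case (a), the Gaussian nodes are independent of the others and are handled by linear algebra.

### 3.2 Examples

**Binary, count and zero-inflated families.** Condition (1) says that $sA'(\eta_+-s)$ is nondecreasing in $s>0$. It forces $A'(\eta_+-s)\ge c/s$ for $s\ge1$ and some $c>0$. Hence $\nu(\{0\})=\lim_{\eta\to-\infty}e^{A(\eta)}=0$. Every family with an atom at its lower endpoint is therefore in case (b). No choice of base measure avoids hardness for count data.

**Families permitting positive dependence.** Suppose two nodes of a one-sided family can share an attractive edge, $\theta_{ij}<0$. The argument in Appendix A.4 shows that $\eta_+=\infty$, so the family is in case (b). This covers the modified Poisson families of [24] and the square root families of [10]. Yang et al. [23] ask for general ways to relax normalizability. Any one-sided family that removes the sign restriction necessarily admits NP-hard models.

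**Tweedie families.** Suppose the variance is proportional to the $q$th power of the mean, with $q>1$. Then $A'(\eta_+-s)\propto s^{-1/(q-1)}$. The family is gamma-like exactly when $q\ge2$, which includes the gamma ($q=2$) and inverse Gaussian ($q=3$) families. For $q>3$, the base measure is not log-concave in logarithmic coordinates [18].

**Self-decomposable families.** Suppose the member with parameter $\eta_+-s$ is infinitely divisible, with no drift and Lévy measure

$$
k(x)\,e^{-sx}\,dx/x,\qquad k\text{ nonincreasing}. \tag{6}
$$

Then $sA'(\eta_+-s)=\int_0^\infty k(x/s)e^{-x}dx$ is nondecreasing, so the family is gamma-like. This includes the Tweedie families with $q\ge2$ and the family generated by a lognormal law [20]. For these families, the dependence on the width is nearly linear.

**Proposition 5.** *In Theorem 4(a), suppose the gamma-like families have the form (6). From any starting point, the systematic-scan Gibbs sampler is within total variation $\varepsilon$ of $P$ after*

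$$
O\Big((1+W)\log^2\frac{2(1+W)p}{\varepsilon}\Big)
$$

*sweeps. The implied constant depends only on $\mathcal F$ and $a$.*

## 4 Sharp Thresholds for the Hard Families

A family in case (b) is still useful when interactions are moderate. The shifts $b_i$ in (4) show how far one can go.

**Theorem 6.** *Let $\mu$ be as in Theorem 3, and suppose $v(r)^{-1/2}$ is convex on $[0,\infty)$. Then $\mathcal M(\mu,W)$ is tractable for $W<W_c(\mu)$ and hard for $W>W_c(\mu)$.*

The hypothesis holds for the usual hard families of generalized linear models. Evaluating (5) gives the following thresholds.

| Law $\mu$ | $v(r)^{-1/2}$, up to a constant | $W_c(\mu)$ |
|---|---|---|
| Negative binomial, $\mu(x)\propto\binom{x+k-1}{x}q^x$ | $\sinh\frac{r-\log q}2$ | $\dfrac{r_*^2}{k(1-r_*)}$, where $r_*=1-qe^{-r_*}>0$ |
| Compound Poisson–gamma, $m(r)=m_0(1+r/a)^{-\gamma}$, $\gamma>1$ | $(a+r)^{(\gamma+1)/2}$ | $\dfrac a{m_0}\,\dfrac{\gamma^\gamma}{(\gamma-1)^{\gamma+1}}$ |
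| Binomial, $k$ trials, odds $\lambda$ | $\cosh\frac{r-\log\lambda}2$ | $\dfrac{r_*^2}{k(r_*-1)}$, where $r_*=1+\lambda e^{-r_*}$, if $\lambda\le e^2$; otherwise $4/k$ |
| Poisson, mean $\lambda$ | $e^{r/2}$ | $e/\lambda$ |

The last two rows serve as checks on the general formula. The binomial value is the large-degree form of the two-spin uniqueness threshold, and the Poisson constant $e$ is that of [16].

## 5 Block Directed Markov Random Fields

A pairwise BDMRF [23] has ordered blocks of nodes. Given the earlier blocks, each block follows a model (2) whose parameters are functions of its parents. We assume that these functions can be evaluated in polynomial time.

**Corollary 7.** *Suppose each connected component of the undirected part of a BDMRF is one of the following:*

- *a single node from any family;*
- *a Gaussian MRF, conditionally on its parents;*
- *a model that lies, for all parent values, in a fixed tractable class from Theorem 2, 4 or 6.*

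*Then one can sample within total variation $\varepsilon$, and estimate the log-density at any point within $\pm\varepsilon$, in time polynomial in $p$ and $1/\varepsilon$.*

*Conversely, suppose undirected edges of unrestricted width are allowed within a one-sided family that is not gamma-like. Then approximating the log-density is NP-hard.*

For instance, an exponential block whose rates are bounded below is tractable at every fixed width, whatever the types of its parents.

## 6 Discussion

One univariate inequality decides whether a one-sided exponential family gives tractable graphical models at all interaction strengths. For gamma, inverse Gaussian and many other skewed families, the full likelihood can be computed and the node-conditionals determine the joint law stably. For counts, these guarantees require a limit on the interactions, and Theorem 6 gives the exact limit for the standard families.

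Several cases remain open. Theorem 4 omits one kind of univariate family: non-Gaussian families that are unbounded on both sides and have all exponential moments. We have not treated higher-order cliques or multi-parameter families. Theorem 6 concerns repulsive models over one family and excludes $W=W_c$. Finally, the constant in Theorem 2 is independent of $p$ but grows rapidly with $W$. We do not know whether the polynomial dependence in Proposition 5 holds for every gamma-like family.

## Appendix

### A.1 Proof of Theorem 1

A repulsive model has bounded density with respect to $\prod_i\mu_i$. All moments below are therefore finite, and we may differentiate under the integral. We use Chebyshev's association inequality: two nondecreasing functions of one real random variable have nonnegative covariance.

We use induction on $p$, the case $p=0$ being empty. Fix $i$, and write

$$
S=\sum_j\theta_{ij}X_j,\qquad c_k=w_k+\sum_j\theta_{kj}b_j .
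$$

For $y\ge0$, let $P^y$ be the model on the other nodes given $X_i=y$. Its node laws are $\mu_j^{\theta_{ij}y}$. It satisfies (4) with the same $b_j$ and the larger weights

$$
w'_j=w_j+\theta_{ij}(b_i+y).
$$

Indeed, $w'_j+\sum_{k\ne i}\theta_{jk}b_k=c_j+\theta_{ij}y$, so the required inequality at $r$ is (4) at $r+\theta_{ij}y$.

The function $(b_i+y)S-F(y,\cdot)$ is $w'_j$-Lipschitz in each $x_j$. Apply the induction hypothesis to it at node $j$, multiply by $\theta_{ij}$, and sum over $j$. This gives

$$
(b_i+y)\operatorname{Var}^yS-\operatorname{Cov}^y\big(S,F(y,\cdot)\big)\le\sum_j\theta_{ij}b_j+E^yS. \tag{7}
$$

Define

$$
h(y)=E^yF(y,\cdot),\qquad H(y)=(b_i+y)(c_i+E^yS).
$$

For a fixed function $G$, we have $\frac d{dy}E^yG=-\operatorname{Cov}^y(S,G)$. Thus $h$ is locally Lipschitz, and (7) gives, for almost every $y$,

$$
h'(y)\le w_i-\operatorname{Cov}^y\big(S,F(y,\cdot)\big)\le c_i+E^yS-(b_i+y)\operatorname{Var}^yS=H'(y).
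$$

So $H-h$ is nondecreasing, and

$$
\operatorname{Cov}(X_i,F)=\operatorname{Cov}(X_i,h(X_i))\le\operatorname{Cov}(X_i,H(X_i))=\operatorname{Cov}\big(X_i,(b_i+X_i)(c_i+S)\big).
$$

Now condition on $S$ instead of $X_i$. The last covariance equals

$$
E\big[(c_i+S)v_i(S)\big]+\operatorname{Cov}\big(m_i(S),\,(c_i+S)(b_i+m_i(S))\big).
$$

By (4), the first term is at most $b_i+Em_i(S)=b_i+EX_i$.

In the second term, $m_i$ is nonincreasing. The function $(c_i+r)(b_i+m_i(r))$ is nondecreasing, because its derivative is $b_i+m_i(r)-(c_i+r)v_i(r)\ge0$. The second term is therefore nonpositive.

Applying the same argument to $-F$ completes the induction. ∎

### A.2 Proof of Theorem 2

The hypotheses persist, with the same $w,M,W$, when edge weights are decreased or a node law $\mu_i$ is replaced by $\mu_i^t$ with $t\ge0$. In particular, they persist when any variables are fixed at nonnegative values. Every conditional mean of $X_i$ given other variables is at most $m_i(0)$.

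**Two tools.** Let $L_j(F)$ be the Lipschitz constant of $F$ in $x_j$, and let $L_B(F)=\max_{j\in B}L_j(F)$. For $j\in B$, we have $L_j(E_BF)=0$.

For $j\notin B$, differentiating the conditional law in $x_j$ contributes $-\sum_{i\in B}\theta_{ij}\operatorname{Cov}_B(X_i,F)$. Theorem 1 thus gives

$$
L_j(E_BF)\le L_j(F)+\frac Mw\Big(\sum_{i\in B}\theta_{ij}\Big)L_B(F). \tag{8}
$$

The second tool is a standard spectral argument [3]. Let $R$ be a self-adjoint Markov operator. Suppose $\operatorname{Var}(R^tF)=O(\rho^{2t})$ for each $F$ in a dense subset of $L^2$. The spectral measure of each $F-EF$ is then supported in $[-\rho,\rho]$. Hence $\|Rf\|_2\le\rho\|f\|_2$ for all centered $f$.

Lipschitz functions are dense, and their variances are bounded by a constant times $\max_jL_j(F)^2$. Suppose that $R=\frac1n\sum_{l=1}^nE_{B_l}$ contracts a seminorm $\max_jL_j(F)/z_j$, with all $z_j>0$, by a factor $\rho<1$. It follows that

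$$
(1-\rho)\operatorname{Var}f\le\frac1n\sum_{l=1}^nE\operatorname{Var}_{B_l}f. \tag{9}
$$

**Step 1: a partition into boundedly many classes.** Set $\ell=\lceil1+MW/w\rceil$, and define $\tau>0$ by

$$
\frac Mw\,\ell\sqrt{2\ell\tau W}=\frac14.
$$

Call an edge *strong* if its weight exceeds $\tau$. Let $\Theta$ be the matrix of the remaining weights. The nonnegative symmetric matrix $\Theta^2$ has row sums at most $W^2$ and diagonal entries at most $\tau W$.

As in [15], partition the nodes into $\lceil W/\tau\rceil$ possibly empty classes so as to minimize the total off-diagonal weight of $\Theta^2$ within classes. Each node has off-diagonal weight at most $\tau W$ in its own class, since otherwise moving it would lower the total. For the coordinate projection $\Pi$ onto any subset of a class, we get

$$
\|\Theta\Pi\|^2=\|\Pi\Theta^2\Pi\|\le2\tau W.
$$

The graph of strong edges has degree at most $W/\tau$. Refine the partition by greedy coloring, so that distinct nodes within distance $\ell$ in this graph lie in different classes. We obtain classes $V_1,\dots,V_k$, where $k\ge\ell$ depends only on $w,M,W$.

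Any union $U$ of $\ell$ classes has two properties.

- We have $\|\Theta\Pi_U\|^2=\|\Theta\Pi_U\Theta\|\le2\ell\tau W$, by summing over the classes in $U$.
- The components of the strong graph on $U$, which we call *clusters*, have at most $\ell$ nodes. A connected set of $\ell+1$ nodes would meet $\ell+1$ classes.

**Step 2: from all nodes to $\ell$ classes.** This step follows the idea of [5]. Let $U$ be a union of $n>\ell$ classes, and fix the variables outside $U$. Let $R$ be the average of the $n$ operators $E_{U\setminus V_c}$ over those classes.

Only one of these operators leaves a given coordinate of $U$ fixed. By (8),

$$
L_U(RF)\le\frac{1+MW/w}n\,L_U(F)\le\frac\ell n\,L_U(F).
$$

By (9), $E\operatorname{Var}_Uf\le(n-\ell)^{-1}\sum_cE\operatorname{Var}_{U\setminus V_c}f$. Iterate from $n=k$ down to $n=\ell+1$. Each set $I$ of $\ell$ class indices is reached in $(k-\ell)!$ orders. With $U_I=\bigcup_{c\in I}V_c$, we obtain

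$$
\operatorname{Var}f\le\sum_{|I|=\ell}E\operatorname{Var}_{U_I}f. \tag{10}
$$

**Step 3: from $\ell$ classes to clusters.** Fix the variables outside a nonempty $U=U_I$. For distinct clusters $C,D$ of $U$, let

$$
\Lambda_{CD}=\frac Mw\sum_{j\in C,\ i\in D}\theta_{ij},\qquad\Lambda_{CC}=0.
$$

Let $J$ be the node–cluster incidence matrix, so that $\|J\|^2\le\ell$. No strong edge joins two clusters, so $0\le\Lambda\le\frac MwJ^{\mathsf T}\Theta J$ entrywise. Step 1 gives $\|\Lambda\|\le1/4$. The positive vector $z=\sum_{t\ge0}(2\Lambda)^t\mathbf1$ then satisfies $\Lambda z\le z/2$.

Let $R$ be the average of $E_D$ over the $n$ clusters. By (8),

$$
L_C(RF)\le\frac1n\sum_{D\ne C}\big(L_C(F)+\Lambda_{CD}L_D(F)\big).
$$

Thus $R$ contracts $\max_CL_C(F)/z_C$ by the factor $1-1/(2n)$. By (9),

$$
E\operatorname{Var}_Uf\le2\sum_CE\operatorname{Var}_Cf. \tag{11}
$$

**Step 4: from a cluster to its nodes.** Fix the variables outside a cluster $C=\{1,\dots,n\}$, where $n\le\ell$. Write $\tilde\mu_i$ for the resulting node laws, and let $T=E_1\cdots E_n$ be one Gibbs sweep.

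By Markov's inequality, a sweep from any state ends in the box $[0,2M]^n$ with probability at least $2^{-n}$. The box also has mass at least $2^{-n}$ under $\prod_i\tilde\mu_i$.

Since $d\tilde\mu_i^r/d\tilde\mu_i\ge e^{-rx}$, a sweep started in the box has density at least $e^{-4M^2Wn}$ on the box with respect to $\prod_i\tilde\mu_i$. Consequently, $T^2(x,\cdot)$ dominates $\delta_0$ times a fixed probability measure, where

$$
\delta_0=\big(4e^{4M^2W}\big)^{-\ell}.
$$

The self-adjoint Markov operator $R=T^2(T^2)^*$ therefore contracts the oscillation of bounded functions by $1-\delta_0$. By the spectral argument, $\|Rf\|_2\le(1-\delta_0)\|f\|_2$ for centered $f$. Each projection $E_i$ occurs four times in $R$, so telescoping gives

$$
\delta_0\|f\|_2\le\|f-Rf\|_2\le4\sum_{i\in C}\|f-E_if\|_2 .
$$

Hence $E\operatorname{Var}_Cf\le16\ell\delta_0^{-2}\sum_{i\in C}E\operatorname{Var}_if$. Together with (10) and (11), this proves

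$$
\kappa(P)\le32\,\ell\,\delta_0^{-2}\binom k\ell .
$$

**Step 5: algorithms.** Write $\mathcal E(x)=\sum_{i<j}\theta_{ij}x_ix_j$. Start the random-scan sampler from $\prod_i\mu_i$ conditioned on $[0,2M]^p$, drawn by rejection in each coordinate.

Since $Z\le1$, this law has density at most $2^pe^{2M^2Wp}$ with respect to $P$. The transition operator is positive semidefinite with gap $1/(p\kappa(P))$. So $O(p(p+\log(1/\varepsilon)))$ updates suffice.

To estimate $Z$, let $P_t$ have edge weights $t\theta$, for $0\le t\le1$. Each $P_t$ lies in the class. With $n=\lceil M^2Wp\rceil$,

$$
Z=\prod_{l=0}^{n-1}E_{P_{l/n}}\,e^{-\mathcal E/n}.
$$

The mean $E_{P_t}\mathcal E$ has derivative $-\operatorname{Var}_{P_t}\mathcal E$, so it is at most $E_{P_0}\mathcal E\le n$. Each factor is thus the mean of a $[0,1]$-valued variable, and is at least $1/e$ by Jensen's inequality. By Hoeffding's inequality, polynomially many samples estimate all factors within $\varepsilon/(10n)$ with probability at least $3/4$. This gives $\log Z$ within $\pm\varepsilon$. ∎

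### A.3 Proof of Theorem 3

**Step 1: a rate function with exactly two minima.** Choose $r$ with $rv(r)>m(r)$ and $Wv(r)>1$. Choose $\theta$ with

$$
1/v(r)<\theta<\min\{W,\ r/m(r)\},
$$

and put $a=r-\theta m(r)>0$. The solution $r$ of $r=a+\theta m(r)$ is unique and continuous in $(a,\theta)$. So the conditions $a>0$, $\theta<W$ and $\theta v(r)>1$ hold on a nonempty open set of pairs $(a,\theta)$.

Let $I$ be the Cramér rate function of $\mu$. It is convex, has compact level sets, and satisfies $I'(m(r))=-r$ and $I''(m(r))=1/v(r)$. On $[0,\infty)^2$, define

$$
\Phi(x,y)=I(x)+I(y)+a(x+y)+\theta xy .
$$

On the diagonal, $\Phi$ is strictly convex with its minimum at $x=y=m(r)$. At that point, its second derivative in the direction $(1,-1)$ is $2/v(r)-2\theta<0$. Hence no global minimizer lies on the diagonal.

The function $(a,\theta)\mapsto\min\Phi$ is concave, and every minimizer $(x,y)$ supplies a supergradient $(x+y,xy)$. Choose $(a,\theta)$ in our open set at which this function is differentiable. All minimizers then have the same sum and product. There are therefore exactly two, $(\alpha,\alpha')$ and $(\alpha',\alpha)$, with $\alpha\ne\alpha'$.

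**Step 2: the gadget.** Take the complete bipartite graph $K_{N,N}$ with node laws $\mu^a$ and edge weights $\theta/N$. Let $\xi$ be the pair of averages on its two sides. The law of $\xi$ is its law under $\mu^{\otimes2N}$, reweighted by $\exp\{-N(a(x+y)+\theta xy)\}$.

We use Cramér's theorem and the tilting theorem for large deviations [6]. The latter states that reweighting by $e^{-N\psi}$, with $\psi$ continuous and bounded below, adds $\psi$ to the rate function up to a constant. Thus $\xi$ has rate function $\Phi-\min\Phi$.

Let $O,O'$ be disjoint neighborhoods of $\alpha,\alpha'$ in $[0,\infty)$. Put $U_+=O\times O'$ and $U_-=O'\times O$. For some $c>0$ and all large $N$,

$$
\rho_N:=P(\xi\notin U_+\cup U_-)\le e^{-cN}.
$$

By symmetry, each of $U_\pm$ has probability $(1-\rho_N)/2$.

Let $f=\mathbf1\{\xi\in U_+\}$. A single-node update changes only one coordinate of $\xi$, so it cannot move between $U_+$ and $U_-$. Hence $E\operatorname{Var}_if\le\rho_N$, while $\operatorname{Var}f\to1/4$. This proves that $\kappa(P)$ is exponential in $p=2N$. The law $Q=P(\cdot\mid\xi\in U_+)$ gives the remark after the theorem.

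**Step 3: the reduction.** There is $\varepsilon_0>0$ such that estimating the maximum cut of an $n$-vertex cubic graph within $\pm\varepsilon_0n$ is NP-hard [1]. Put

$$
\varepsilon=\varepsilon_0/10,\qquad h=\alpha^2+\alpha'^2,\qquad g=(\alpha-\alpha')^2 .
$$

Fix constants in the following order.

1. Shrink $O,O'$ so that inner products of points in the same set $U_\pm$ are within $\varepsilon g$ of $h$, and those of points in opposite sets are within $\varepsilon g$ of $h-g$.
2. Choose a rational $\beta$ with $\beta\varepsilon g\ge\log4$.
3. Choose $N$ with $\theta+3\beta/N<W$ and $\rho_N<\min\{1/2,\,e^{-3\beta h}\}$.
4. Perturb $a,\theta$ to rational values. For fixed $N$, the strict inequalities in item 3 persist by continuity, and the gadget remains symmetric.

Given a cubic graph $G$, place a gadget at each vertex. For each edge $st$, join the two left sides completely and the two right sides completely, with weights $\beta/N^2$. The resulting model lies in $\mathcal M(\mu,W)$, has degree $4N$, and has $p=2Nn$ nodes.

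Let $Z_0$ be the normalizing constant of one gadget. Then

$$
\frac Z{Z_0^n}=E\exp\Big\{-\beta\sum_{st\in E(G)}\langle\xi_s,\xi_t\rangle\Big\},
$$

where the $\xi_s$ are independent copies of $\xi$. Write $\mathcal E_*=\frac32nh-g\operatorname{maxcut}(G)$.

For a lower bound, require each $\xi_s$ to lie in the set $U_\pm$ prescribed by a maximum cut. This gives

$$
Z/Z_0^n\ge4^{-n}\exp\{-\beta\mathcal E_*-\tfrac32\beta\varepsilon gn\}.
$$

For an upper bound, let $B$ be the set of vertices with $\xi_s\notin U_+\cup U_-$. The other vertices define a partial cut, which we extend arbitrarily. At most $3|B|$ edges meet $B$, and all inner products are nonnegative. Hence

$$
\sum_{st}\langle\xi_s,\xi_t\rangle\ge\mathcal E_*-\tfrac32\varepsilon gn-3h|B|.
$$

A given set $B$ occurs with probability at most $\rho_N^{|B|}$. Summing over $B$ gives

$$
Z/Z_0^n\le(1+\rho_Ne^{3\beta h})^n\exp\{-\beta\mathcal E_*+\tfrac32\beta\varepsilon gn\},
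$$

and the first factor is at most $2^n$. The two bounds show that

$$
\big|\log Z-n\log Z_0+\tfrac32\beta hn-\beta g\operatorname{maxcut}(G)\big|\le\tfrac52\beta\varepsilon gn .
$$

Take $\delta\le\beta\varepsilon g/(2N)$. An estimate of $\log Z$ within $\pm\delta p$ then gives the maximum cut within $\pm\frac72\varepsilon n$. The constants $\log Z_0,h,g$ do not depend on $G$. Replacing them by fixed rational approximations keeps the error below $\varepsilon_0n$. ∎

### A.4 Proof of Theorem 4

**(a)** Suppose $\exp\{\sum_i\eta_ix_i-\sum_{i<j}\theta_{ij}x_ix_j\}$ is integrable against $\prod_i\nu_i$. By Fubini's theorem,

$$
\eta_{-,i}\le\eta_i-\sum_j\theta_{ij}x_j\le\eta_{+,i}
$$

for almost every $x_{-i}$. By continuity, this holds throughout the product of the supports.

Let $i$ be gamma-like, so that $\eta_{+,i}<\infty$. If the support of node $j$ is unbounded on both sides, then $\theta_{ij}=0$. If $j$ is gamma-like, its support is unbounded above because $\eta_{+,j}<\infty$, and so $\theta_{ij}\ge0$. Setting the other gamma-like coordinates to $0$ gives $\eta_i\le\eta_{+,i}$.

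If $i$ is inert, one of its two endpoints is finite. It therefore has no Gaussian or inert neighbor, and we have just excluded gamma-like neighbors. This proves the structural statement.

If $\eta_i\le\eta_{+,i}-a$, then (1) gives

$$
(a+r)v_i(r)\le(\eta_{+,i}-\eta_i+r)A_i''(\eta_i-r)\le A_i'(\eta_i-r)=m_i(r).
$$

Apply Theorem 2 with $w=a$ and $b_i=0$, taking $M$ to be the largest value of $A'(\eta_+-a)$ over the gamma-like families in $\mathcal F$.

**(b)** There are $\eta<\eta_0<\eta_+$ with $(\eta_0-\eta)A''(\eta)>A'(\eta)$. If $\eta_+=\infty$, take any $\eta$ and a large $\eta_0$. Otherwise, take $\eta$ violating (1) and $\eta_0$ close to $\eta_+$.

Let $\mu$ be the member with parameter $\eta_0$. Then $rv(r)>m(r)$ at $r=\eta_0-\eta$, so $W_c(\mu)<\infty$. Theorem 3 applies. ∎

### A.5 Proof of Proposition 5

We couple two chains by common uniform variables and track ratios of coordinates, as was done for gamma hierarchies in [11].

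For a given family, let $q_s$ be the quantile function of the member with parameter $\eta_+-s$. It is positive on $(0,1)$, since there is no atom at $0$, and it is nonincreasing in $s$. The scaled variable $sX$ has Lévy density $k(x/s)e^{-x}/x$, which is nondecreasing in $s$. Hence $sq_s$ is nondecreasing in $s$, and

$$
|\log q_s-\log q_{s'}|\le|\log s-\log s'|. \tag{12}
$$

Node $i$ is updated with $s=a_i+S_i$, where $a_i=\eta_{+,i}-\eta_i\ge a$. Run two chains, one stationary, for $T$ sweeps with the same uniform variables. Each generated value is at most the corresponding quantile $q_a$, whose law has an exponential tail. With probability at least $1-\varepsilon/2$, all generated values are therefore at most some $B=O(\log(2pT/\varepsilon))$. We work on this event.

Let $D=\max_j|\log(x_j/x'_j)|$. By (12), $D\le\log(1+WB/a)$ after two sweeps.

From then on, $S_i$ and $S'_i$ are at most $WB$ and are within a factor $e^D$ of each other. For $e^t\le WB$, the derivative of $\log(a_i+e^t)$ is at most $\rho=WB/(a+WB)$. By (12), each further sweep multiplies $D$ by at most $\rho$.

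In one last sweep, couple each pair of updates maximally. Let $M$ be as in Appendix A.4. The bound $d\mu^{r+t}/d\mu^r\ge e^{-tx}$ gives $\|\mu^{r+t}-\mu^r\|_{TV}\le Mt$. As long as the earlier updates of this sweep agree, $|S_i-S'_i|\le WBD$. The chains thus fail to meet with probability at most

$$
\varepsilon/2+pMWB\,\rho^{T-2}\log(1+WB/a).
$$

Since $\rho\le\exp\{-a/(a+WB)\}$, this is at most $\varepsilon$ for $T$ of the stated order. ∎

### A.6 Proof of Theorem 6

Hardness is Theorem 3. For tractability, let $0<W<W_c$ and put

$$
g_c(r)=(c+r)v(r)-m(r).
$$

It suffices to find $b\ge0$ and $c>Wb$ with $g_c\le b$ on $[0,\infty)$. Every model in $\mathcal M(\mu,W)$ then satisfies (4) with $b_i=b$ and $w_i=c-Wb$, and Theorem 2 applies.

Let $u=v^{-1/2}$. Since $\min\operatorname{supp}\mu=0$, both $m(r)$ and $v(r)$ tend to $0$ as $r\to\infty$. The convex function $u$ therefore grows at least linearly, and $g_c(r)\to0$. Also,

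$$
g_c'=2u^{-3}\big(u-(c+r)u'\big).
$$

For $c\ge0$, the bracket is nonincreasing, since its derivative is $-(c+r)u''$. So $g_c$ is unimodal, and any critical point is a global maximum. Note that $g_0(0)<0$.

**Case 1: $g_0<0$ everywhere.** Choose $r_0$ such that $v\le1/(2W)$ on $[r_0,\infty)$. Choose $c>0$ so small that $g_c<0$ on $[0,r_0]$. Then $b=c/(2W)$ works.

**Case 2: $g_0$ has a first zero $r_*$.** The function $g_0$ is analytic, so it cannot vanish on a half-line. It is also unimodal with limit $0$. It follows that $g_0'(r_*)>0$ and that $g_0>0$ on $(r_*,\infty)$. Hence $W_c=\inf_{r>r_*}u(r)^2$.

If $u'(r_*)>0$, then $W_c=1/v(r_*)$. Take

$$
c=u(r_*)/u'(r_*)-r_*,
$$

which is positive because $g_0'(r_*)>0$. Then $r_*$ is a critical point of $g_c$, so $g_c\le g_c(r_*)=c/W_c$. Take $b=c/W_c$.

If $u'(r_*)\le0$, then $u$ is nonincreasing on $[0,r_*]$, so $W_c=1/\sup v$. Take $b=c/W_c+\sup g_0$. Then $g_c\le b$, and $c>Wb$ for large $c$. ∎

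### A.7 Proof of Corollary 7

Given its parents, each block factors over its connected components. Sample the components in block order, each within total variation $\varepsilon/p$. The errors add to at most $\varepsilon$.

The log-density is an explicit expression minus at most $p$ conditional log-normalizing constants. Those of single nodes and Gaussian components are explicit. Estimate each of the others within $\pm\varepsilon/p$, taking medians of repeated runs to reduce its failure probability to $1/(4p)$.

For the converse, take a BDMRF with one block and apply Theorem 4(b). ∎
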